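# Truncated Conjugate Directions Can Fail When the Order of the Directions Is Free

Claude

*Autonomous unpublished manuscript*

## *Abstract*

The Gauss–Seidel method for a symmetric positive definite system converges in whatever order the coordinates are relaxed, provided each is used infinitely often. We prove that this remains true if every step also minimizes over the previous step, and that it becomes false if every step minimizes over the previous $m\ge2$ steps. The counterexamples are arbitrarily close to the identity matrix. They exist in dimension $m+2$, the least possible, and for $m\ge3$ in every larger dimension. In these cases we also determine how quickly the sweeps through the coordinates may lengthen before convergence can be lost.

## *Key words*

Truncated conjugate directions, free steering, Gauss–Seidel method, products of projections, Arnoldi basis.

### Introduction

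We study the truncated generalized conjugate directions algorithm GCD($m$) of Dennis and Turner (1986) for the system

$$Hx=h,\quad\text{where } H\in\mathbb R^{n\times n}\text{ is symmetric positive definite.}$$

Each step minimizes the error over one new direction and the last $m$ steps. Without truncation, any direction that is not orthogonal to the gradient will do. Dennis and Turner exploit this to bring GMRES into their framework, by taking the Arnoldi vectors out of order. For the truncated algorithm they assume instead that the angle with the gradient stays away from a right angle. We ask whether truncation really takes away the freedom to use a fixed basis in any order.

Both extreme cases suggest that it does not. For $m\ge n-1$ the algorithm terminates. For $m=0$ it is relaxation with free steering, studied by Ostrowski (1954) and Schechter (1959). It then converges whenever every basis vector is used infinitely often, as follows also from the theorems of Práger (1960) and Amemiya and Ando (1965) on products of projections. The intermediate methods minimize over a larger set than relaxation does, so one expects them to be equally safe.

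We show that one saved direction is safe, but that two or more need not be. In dimension $m+2$, with $m\ge2$, failure occurs for $H=I+\epsilon S$, for almost every symmetric $S$ and all sufficiently small $\epsilon>0$. A single order fails for almost every right-hand side, although every step strictly reduces the error.

The closest negative results we know are of a different kind. Knyazev and Lashuk (2007) show that variable preconditioning can make the saved directions useless, but their iterates still converge at the rate of steepest descent. The cycling examples of Powell (1973) for coordinate search are nonconvex. The divergent products of projections of Paszkiewicz (2012) and Kopecká and Paszkiewicz (2017) require infinite dimension. We borrow from these last two papers the principle that a vector turned through many small angles loses little length. Here the saved directions do the turning, and four dimensions suffice.

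On the positive side, Zeng, Han, Su and Xie (2023) and Lorenz and Winkler (2023) analyze Kaczmarz methods with one saved step and random directions. Rieger (2022) minimizes over several previous iterates after each complete cycle. Our convergence result for $m=1$ requires neither randomness nor cycles.

### The Truncated Algorithm with Directions from a Basis

Unless a subscript indicates otherwise, lengths and orthogonality refer to $\langle x,y\rangle=x^THy$. We write

$$x^*=H^{-1}h,\qquad e_k=x^*-x_k,\qquad \bar r_k=He_k,\qquad \kappa=\lambda_{\max}(H)/\lambda_{\min}(H).$$

The directions are drawn from a basis that is orthonormal in the Euclidean sense, which we may take to be the coordinate vectors $v_\ell$. Arithmetic is exact.

*GCD($m$) with Coordinate Directions*

> Set $x_0=0$. For $k=1,2,\dots$, as long as $\bar r_{k-1}\ne0$:
>
> choose a coordinate vector $d_k$ with $d_k^T\bar r_{k-1}\ne0$, and put $\tau=\max(k-m,1)$;
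>
> let $x_k$ minimize $\|x-x^*\|$ over $x_{k-1}+sp\{p_\tau,\dots,p_{k-1},d_k\}$;
>
> put $p_k=x_k-x_{k-1}$.

We call the sequence $\{d_k\}$ an *order*. It is *admissible* if it meets the requirement $d_k^T\bar r_{k-1}\neq0$ at every step. A *sweep* is a run of consecutive steps in which every coordinate vector occurs.

By Theorem 2 of Dennis and Turner, $p_\tau,\dots,p_k$ are nonzero, mutually orthogonal, and orthogonal to $e_k$. This and the minimization give

$$\langle e_k,d_k\rangle=0,\qquad \|e_{k-1}\|^2=\|e_k\|^2+\|p_k\|^2. \tag{1}$$

The table shows what can happen under an admissible order that either terminates or uses every coordinate infinitely often.

| Saved directions | Behavior | Source |
|---|---|---|
| $m\ge n-1$ | terminates | Dennis and Turner |
| $m=0$ | converges | classical |
| $m=1$ | converges | Theorem 1 |
| $m=2,\ n=4$ | can fail | Theorem 2 |
| $3\le m\le n-2$ | can fail | Theorem 2 |
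| $m=2,\ n\ge5$ | not decided here | |

We begin with the upper bounds. Part (i) is the usual argument for quasi-cyclic orders, as in Tseng and Bertsekas (1987), and is included because we shall prove it sharp in $T$. Part (ii) extends to $m=1$ an induction on the number of directions that is familiar for products of projections; see Güntürk and Thao (2019).

*Theorem 1:* If steps $i+1,\dots,k$ of an admissible order form a sweep of length $T$, then the following hold.

- (i) For every $m$, $\ \|e_k\|^2\le\left(1-\dfrac1{n\kappa T}\right)\|e_i\|^2$.
- (ii) For $m\le1$, $\ \|e_k\|^2\le\left(1-(17n\kappa)^{-n}\right)\|e_i\|^2$, regardless of $T$.

*Proof:*

Put $\Delta=\|e_i\|^2-\|e_k\|^2=\sum_{j=i+1}^k\|p_j\|^2$ and $\hat v=v/\|v\|$. The Gram matrix of a set of normalized coordinate vectors has no eigenvalue below $1/\kappa$. Hence the orthogonal projector $\Pi$ onto their span satisfies

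$$\|\Pi x\|^2\le n\kappa\max\langle x,\hat v\rangle^2, \tag{2}$$

the maximum being over that set. If $v=d_j$, then $\langle e_i,\hat v\rangle^2=\langle e_i-e_j,\hat v\rangle^2\le T\Delta$ by (1). Now (2) gives (i).

For (ii), let $M=17n\kappa$. We claim that any run of steps $i+1,\dots,k$ using at most $s$ different directions satisfies

$$\|e_k-e_i\|^2\le(M^s-1)\Delta. \tag{3}$$

For $s=0$ the run is empty. Assume (3) for $s-1$, let $V$ be the span of the directions used, and let $\Pi$ project onto $V$.

Fix $j$ with $i\le j\le k$, and a direction $v$ of the run. If $v$ occurs among steps $i+1,\dots,j$, let $l$ be its last occurrence there. Then

$$\langle e_j,\hat v\rangle^2\le\|e_j-e_l\|^2\le M^{s-1}\Delta .$$

Otherwise let $l>j$ be its next occurrence. The induction hypothesis and the Cauchy–Schwarz inequality give

$$\langle e_j,\hat v\rangle^2\le(\|e_j-e_{l-1}\|+\|p_l\|)^2\le M^{s-1}\Delta.$$

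So, with $B=n\kappa M^{s-1}$,

$$\|\Pi e_j\|^2\le B\Delta\qquad(i\le j\le k). \tag{4}$$

Since $m\le1$, every step of the run lies in $V+sp\{p_i\}$, where $p_0=0$. Write this space as $V+sp\{w\}$, where $w$ is zero or a unit vector orthogonal to $V$, and put $\xi_j=\langle e_j,w\rangle$. The part of $e_j$ orthogonal to this space is constant. By (4), any two of the numbers $\xi_j^2$ therefore differ by at most $(B+1)\Delta$.

If $\xi_i\xi_k\ge0$, it follows that $(\xi_k-\xi_i)^2\le(B+1)\Delta$. If not, some $\xi_j^2\le\Delta$, because $|\xi_j-\xi_{j-1}|\le\Delta^{1/2}$. Then $\xi_i^2$ and $\xi_k^2$ are at most $(B+2)\Delta$. In both cases

$$\|e_k-e_i\|^2\le4B\Delta+4(B+2)\Delta\le(17B-1)\Delta,$$

which is (3). For a sweep, $\Pi=I$ and $s=n$, so (4) with $j=i$ proves (ii). •

### Failure with Two or More Saved Directions

In the last proof the error had one free coordinate $\xi$, which could not move without changing the length of the error. With two free coordinates the error might turn instead. We now show that it can.

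We say that $H$ *traps* GCD($m$) if there are a constant $c>0$ and a function $L(h)$, positive for almost every $h$, with the following property. For each finite or infinite sequence $0<T_1\le T_2\le\cdots$ with $\sum1/T_j\le c$, there is an order, independent of $h$, such that

- it consists of consecutive sweeps, one for each $j$, the $j$th having length between $cT_j$ and $T_j$;
- whenever $L(h)>0$, it is admissible and $\|e_k\|\ge L(h)$ at every step.

For $n=m+2$, we label the coordinates $z,0,1,\dots,m$. Given a symmetric matrix $S$ with nonzero off-diagonal entries, put

$$a_\ell=S_{0z}S_{\ell z},\qquad b_\ell=a_mS_{\ell1}/S_{m1}-a_\ell,$$

$$\sigma_0=\sum_{\ell=1}^mS_{0\ell}a_\ell,\quad \sigma_1=\sum_{\ell=2}^mS_{0\ell}S_{\ell1},\quad \sigma_2=\sum_{\ell=2}^{m-1}S_{0\ell}S_{\ell1},\quad \sigma_3=\sum_{\ell=2}^{m-1}S_{m\ell}b_\ell .$$

Call such an $S$ *nondegenerate* if $\sigma_0,\sigma_1$ are nonzero and, when $m\ge3$, so are $\sigma_2,\sigma_3,b_2,\dots,b_{m-1}$. An example is the matrix with $S_{mz}=S_{zm}=2$ and all other entries equal to 1. Since the conditions are algebraic, almost every symmetric $S$ is nondegenerate.

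*Theorem 2:*

- (i) If $m\ge2$, $n=m+2$, and $S$ is nondegenerate, then $I+\epsilon S$ traps GCD($m$) for all sufficiently small $\epsilon>0$.
- (ii) If $m\ge3$ and $n>m+2$, there are symmetric positive definite $n\times n$ matrices arbitrarily close to $I$ that trap GCD($m$).

The idea is to keep the error near the plane orthogonal to $m$ of the coordinate vectors. Using only those vectors, we turn it slowly in that plane. Each of the other two vectors is used when the error has become almost orthogonal to it. A sweep takes about $1/\delta$ steps of size about $\delta$, and so removes only a fraction of order $\delta$ from the squared error.

*Proof:*

Parts 1–6 prove (i). In Parts 1–3, constants depend only on $S$, and $f\sim g$ means $f=g(1+O(\epsilon))$.

**1. A step is a plane rotation.** Divide the steps into *rounds* of $m+1$, with *positions* $0,\dots,m$. We describe one or more rounds by a *word*, the list of the coordinates used.

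Suppose the first round is complete and $e_k\ne0$. Let $u$ be a unit vector parallel to $e_k$, and let $\phi_i$ be a unit vector parallel to the latest step in position $i$. The *frame* $u,\phi_0,\dots,\phi_m$ is an orthonormal basis. Put

$$\rho_\ell=\langle v_\ell,u\rangle,\qquad D_{\ell i}=\langle v_\ell,\phi_i\rangle .$$

Suppose the next step has position $i$ and uses $v_\ell$. It is admissible exactly when $\rho_\ell\ne0$. The saved directions are the $\phi_j$ with $j\ne i$, so the step is parallel to $D_{\ell i}\phi_i+\rho_\ell u$. If the *pivot* $D_{\ell i}$ is nonzero and $t=\rho_\ell/D_{\ell i}$, then

$$u^+=\frac{u-t\phi_i}{\sqrt{1+t^2}},\qquad \phi_i^+=\frac{\phi_i+tu}{\sqrt{1+t^2}},\qquad \|e_{k+1}\|^2=\frac{\|e_k\|^2}{1+t^2}. \tag{5}$$

We must construct an order in which all pivots and all $t$ are nonzero and $\sum t^2$ is bounded.

**2. The opening rounds.** Let $g_z,g_1,\dots,g_m,g_0$ be the Gram–Schmidt orthonormalization of $v_z,v_1,\dots,v_m,v_0$. The numbers $\langle v_\ell,g_i\rangle$ form the Cholesky factor of $H$ in this ordering. They vanish when $\ell$ precedes $i$, are $\sim1$ when $\ell=i$, and are $\sim\epsilon S_{\ell i}$ otherwise.

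Assume that every $\langle x^*,g_i\rangle$ is nonzero, as is true for almost every $h$. The first round $(z,1,\dots,m)$ is then admissible, and gives

$$u=g_0,\qquad\phi_0=g_z,\qquad\phi_i=g_i\quad(1\le i\le m).$$

This frame does not depend on $h$, and by (5) neither does any later one.

Define the rounds

$$R_y=(0,y,2,\dots,m),\qquad y\in\{1,z\},$$

and apply $R_1$. Its first step has $\rho_0\sim1$ and pivot $D_{00}\sim\epsilon S_{0z}$. Choosing signs, we take the new $\phi_0$ and $u$ to be the normalizations of $\rho_0g_0+D_{00}g_z$ and $\rho_0g_z-D_{00}g_0$. After this step $\rho_0=0$, and $\rho_\ell\sim\epsilon S_{\ell z}$ for $1\le\ell\le m$.

Before the step in position $i\ge1$ we have $\rho_\ell=D_{\ell i}=0$ for $1\le\ell<i$, and (5) preserves these zeros. That step has $t\sim\epsilon S_{iz}$ and changes rows $0,\dots,m$ of $D$ by $O(\epsilon^2)$. The round therefore ends with $\rho_1=\dots=\rho_m=0$ and $\rho_0\sim-\epsilon^2\sigma_0/S_{0z}$. For $0\le\ell,i\le m$ we then have

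$$D_{ii}\sim1,\qquad D_{\ell0}\sim\epsilon^2a_\ell\ \ (\ell\ge1),\qquad D_{\ell i}=0\ \ (1\le\ell<i),\qquad D_{\ell i}\sim\epsilon S_{\ell i}\ \text{ otherwise}. \tag{6}$$

Write $\eta=\rho_0$. From a state of this form with $0\ne\eta=O(\epsilon^2)$, another round $R_1$ has $t\sim\eta$ in position 0 and $t\sim-\epsilon^2a_i\eta$ in position $i\ge1$. It ends with $\rho_1=\dots=\rho_m=0$ and

$$\eta^+\sim\epsilon^3\sigma_0\,\eta. \tag{7}$$

It preserves the zeros in (6) and changes the other entries there by $O(\eta^2)$.

By induction, $R_1$ can be repeated indefinitely, with a total change of $O(\epsilon^4)$ in those entries. The frames converge to a frame $u^*,\phi_0^*,\dots,\phi_m^*$, and after each round they are within $O(|\eta|)$ of it. The limit satisfies

$$u^*\perp v_0,\dots,v_m,\qquad u^*=v_z+O(\epsilon),\qquad\phi_i^*=v_i+O(\epsilon).$$

The numbers $D^*_{\ell i}=\langle v_\ell,\phi_i^*\rangle$, $0\le\ell\le m$, obey (6).

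Let $E=\{0,2,\dots,m\}$, and let $F$ be the plane orthogonal to the $v_\ell$ with $\ell\in E$. The normalized projection $w^*$ of $v_1$ onto $F$ is orthogonal to $u^*\in F$, and $w^*=v_1+O(\epsilon)$. Let $\Omega_\psi$ rotate $F$ through the angle $\psi$, from $u^*$ toward $w^*$, and fix $F^\perp$. Put

$$u(\psi)=\Omega_\psi u^*,\qquad w(\psi)=\Omega_\psi w^*,\qquad \nu_i^*=\langle w^*,\phi_i^*\rangle .$$

For $y\in\{1,z\}$, the projection of $v_y$ onto $F$ is $N_yw(\psi_y)$, where $N_y\sim1$, $\psi_1=0$, and $\psi_z=-\pi/2+O(\epsilon)$. We complete $D^*$ with the row $D^*_{zi}=\langle v_z,\Omega_{\psi_z}\phi_i^*\rangle$. Since $\phi_1^*=w^*+O(\epsilon)$, we have $\nu_1^*\sim1$ and $D^*_{z1}\sim1$.

**3. A linear model.** In the model, using coordinate $\ell$ in position $i$ means

$$t=\rho_\ell/D^*_{\ell i},\qquad \rho_j^+=\rho_j-tD^*_{ji},\qquad\psi^+=\psi-t\nu_i^* .$$

We follow the components $j\in E$, and also $j=y$ when the word is $R_y$. A word is *regular* on a starting vector if all its pivots and all its $t$ are nonzero. Let $X$ and $Y$ be the vectors whose only nonzero components are $\rho_0=1$ and $\rho_m=1$, respectively.

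Consider the rounds

$$W_{XX}=(0,m,2,\dots,m-1,m),\qquad W_{XY}=(0,m,2,\dots,m-1,0),$$

$$W_{YX}=(m,0,2,\dots,m-1,m),\qquad W_{YY}=(m,0,2,\dots,m-1,0).$$

The first subscript names the starting vector. When $m=2$, the list $2,\dots,m-1$ is empty and only $W_{XY}$ and $W_{YX}$ are used.

Put $\alpha=1/(a_mS_{01})$ and $\beta=a_mS_{01}/S_{m1}$. By (6), the first two steps from $X$ leave

$$\rho_0\sim\epsilon^2\beta,\qquad\rho_\ell\sim\epsilon^2b_\ell\ \ (2\le\ell<m),\qquad\rho_m=0.$$

The first two steps from $Y$ leave

$$\rho_0=0,\qquad\rho_\ell\sim\epsilon^{-2}\alpha S_{\ell1}\ \ (2\le\ell\le m).$$

The steps in positions $2,\dots,m-1$ are a forward substitution. They annihilate $\rho_2,\dots,\rho_{m-1}$, and the last step leaves these components zero. Each result is thus an exact multiple of $X$ or $Y$. The table gives the values of $t$ and that multiple, up to factors $1+O(\epsilon)$.

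| Word | Position 0 | Position 1 | Position $2\le\ell<m$ | Position $m$ | Result |
|---|---|---|---|---|---|
| $W_{XX}$ | $1$ | $-\epsilon a_m/S_{m1}$ | $\epsilon^2b_\ell$ | $-\epsilon^3\sigma_3$ | $\epsilon^2\beta X$ |
| $W_{XY}$ | $1$ | $-\epsilon a_m/S_{m1}$ | $\epsilon^2b_\ell$ | $\epsilon\beta/S_{0m}$ | $-(\epsilon\beta/S_{0m})Y$ |
| $W_{YX}$ | $\epsilon^{-2}/a_m$ | $-\epsilon^{-3}\alpha$ | $\epsilon^{-2}\alpha S_{\ell1}$ | $\epsilon^{-2}\alpha S_{m1}$ | $-\epsilon^{-1}\alpha\sigma_1X$ |
| $W_{YY}$ | $\epsilon^{-2}/a_m$ | $-\epsilon^{-3}\alpha$ | $\epsilon^{-2}\alpha S_{\ell1}$ | $-\epsilon^{-2}\alpha\sigma_2/S_{0m}$ | $\epsilon^{-2}(\alpha\sigma_1/S_{0m})Y$ |

By nondegeneracy, the words we use are regular.

Suppose a word $W$ in the coordinates $E$ maps $X$ to $\mu_WX$. Let $\omega_W$ be the change in $\psi$, and let $\theta_W$ be the sum of the values of $t$ in position 1. Since $\phi_1^*\perp u^*$, we can write $\phi_1^*=\nu_1^*w^*+\sum_{\ell\in E}f_\ell v_\ell$. Taking the inner product with $-\sum t\phi_i^*$, summed over the steps of $W$, gives

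$$-\theta_W=\nu_1^*\omega_W+f_0(\mu_W-1).$$

For a number $f$ to be chosen, define $\Psi=\psi+(f_0-f)\eta/\nu_1^*$. Starting from $X$, the word $W$ changes $\Psi$ by

$$G_W=-\bigl(\theta_W+f(\mu_W-1)\bigr)/\nu_1^* .$$

For $m=2$, take $f=0$ and

$$Q=W_{XY}W_{YX}=(0,2,0,2,0,2).$$

At each stage just one of $\rho_0,\rho_2$ is nonzero. A step in position $i$ transfers it to the other component, multiplied by $-D^*_{2i}/D^*_{0i}$ or by the reciprocal. Each position occurs once with each coordinate, so $\mu_Q=1$ exactly. By the table, $\theta_Q$ has exact order $\epsilon^{-2}$, so $G_Q\ne0$.

For $m\ge3$, take

$$P=W_{XX}^2,\qquad Q=(W_{XY}W_{YY}W_{YX})^2,\qquad f=\theta_P/(1-\mu_P),$$

where words are read from left to right. The multipliers $\mu_P$ and $\mu_Q$ are squares, of exact orders $\epsilon^4$ and $\epsilon^{-4}$. Also $\theta_P=O(\epsilon)$, while $\theta_Q$ has exact order $\epsilon^{-6}$. Hence

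$$0<\mu_P<1<\mu_Q,\qquad G_P=0,\qquad G_Q\ne0. \tag{8}$$

Two further facts follow from (6).

- (a) As in (7), $R_1$ is regular on $X$ and maps it to $\lambda X$, where $\lambda\sim\epsilon^3\sigma_0$.
- (b) The last $m$ steps of $R_y$ are regular on the vector whose only nonzero component is $\rho_y=1$. They have $t\sim1$ in position 1 and $t\sim-\epsilon S_{\ell1}$ in position $\ell\ge2$, and they end with $\eta\sim-\epsilon S_{01}$.

Finally, each of $P,Q,R_1,R_z$ ends with $2,\dots,m$. By the zeros in (6), each produces $\rho_2=\dots=\rho_m=0$ from *any* starting vector. The word $R_1$ also produces $\rho_1=0$.

**4. Comparison with the algorithm.** Now fix $\epsilon$ small enough for Parts 2 and 3. From here on, constants may depend on $H$, and $\asymp$ means that two quantities have comparable absolute values.

Put $|\rho|=\max_{\ell\in E}|\rho_\ell|$. When this is small, define $\psi$ by requiring the projection of $u$ onto $F$ to be a positive multiple of $u(\psi)$. We follow $\psi$ as a real number from step to step, and read $\psi-\psi_y$ modulo $2\pi$. Then $u=u(\psi)+O(|\rho|)$ and $u\perp w(\psi)$. Define

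$$\nu_i=\langle w(\psi),\phi_i\rangle,\qquad \chi=\max_{\ell\in E,\ 0\le i\le m}\bigl\{|D_{\ell i}-D^*_{\ell i}|,\ |\nu_i-\nu_i^*|\bigr\}.$$

A step of small *size* $s=\max(|\rho|,|t|)$ satisfies

$$\rho_j^+=\rho_j-tD_{ji}+O(s^2),\qquad\psi^+=\psi-t\nu_i+O(s^2),\qquad\chi^+\le\chi+O(s^2). \tag{9}$$

The first two relations follow by taking inner products of (5) with $v_j$, $w(\psi)$ and $u(\psi)$. For the third, $D_{\ell i}$ changes by $t\rho_\ell+O(t^2)$, which is $O(s^2)$ for $\ell\in E$. Up to $O(s^2)$, the vectors $w(\psi)$ and $\phi_j$ change by multiples of $u$ of size $O(s)$. Both are orthogonal to $u$, so their inner product $\nu_j$ changes by $O(s^2)$.

The inner products of $\phi_i-\Omega_\psi\phi_i^*$ with $w(\psi)$ and with the $v_\ell$, $\ell\in E$, are at most $\chi$ in absolute value. Its inner product with $u(\psi)$ is $O(|\rho|)$. Its length is therefore $O(\chi+|\rho|)$, and for $y\in\{1,z\}$ we have

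$$D_{yi}=D^*_{yi}+O(\chi+|\rho|+|\psi-\psi_y|),\qquad \rho_y=N_y\sin(\psi-\psi_y)+O(|\rho|). \tag{10}$$

Let $\zeta>0$ be sufficiently small in terms of $H$; the implied constants will not depend on it. In the rest of this part and in Part 5, we assume that $\chi\le\zeta$ throughout and that $|\eta|$ is sufficiently small in terms of $\zeta$. Part 6 verifies both assumptions.

Run one of $P,Q,R_1,R_z$ in the algorithm and in the model, from the same components $\rho_j$, all at most $s\le\zeta$ in absolute value. For $R_y$ assume also that $|\psi-\psi_y|\le\zeta$. The model pivots are fixed nonzero numbers. Induction over the steps of the word, using (9) and (10), shows that the true pivots are nonzero. It also shows that the true values of $t$, $\rho_j$ and $\psi$ differ from those of the model by $O(\zeta s)$. In particular, the word ends with

$$\rho_2,\dots,\rho_m=O(\zeta s),\qquad\text{and also }\rho_1=O(\zeta s)\text{ for }R_1. \tag{11}$$

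Call the state at the end of a round *aligned* if $\eta\ne0$ and $|\rho_\ell|\le\zeta^{1/2}|\eta|$ for $2\le\ell\le m$. Its components in $E$ are then $\eta(X+O(\zeta^{1/2}))$. By regularity, $W=P$ or $Q$ is admissible from such a state, with every $t\asymp\eta$, and

$$\eta^+=\bigl(\mu_W+O(\zeta^{1/2})\bigr)\eta,\qquad\Psi^+=\Psi+\bigl(G_W+O(\zeta^{1/2})\bigr)\eta. \tag{12}$$

By (11), the new state is again aligned.

For $m=2$ we need more precision. The word preceding $Q$ always ends with coordinate 2, so $\rho_2=0$ exactly. The cancellation that gave $\mu_Q=1$ then applies to the true entries of $D$. These change by only $O(\eta^2)$ during the word, and the denominators in (5) are $1+O(\eta^2)$. Thus

$$\eta^+=\bigl(1+O(\eta^2)\bigr)\eta. \tag{13}$$

**5. Three operations.**

*Turning.* Start from an aligned state with $|\eta|=\eta_0$. We can change $\psi$ by more than $3\pi$ in absolute value within $O(1/\eta_0)$ steps of size $O(\eta_0)$, keeping the state aligned and $\eta\asymp\eta_0$ after each word.

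For $m=2$, repeat $Q$. By (13), $O(1/\eta_0)$ repetitions change $\eta$ by a factor $1+O(\eta_0)$. By (12), each moves $\Psi$ in the same direction by an amount $\asymp\eta_0$.

For $m\ge3$, apply $Q$ when $|\eta|\le\eta_0$ and $P$ otherwise. By (8) and (12), $\eta$ keeps its sign, $|\eta|$ stays between $\mu_P\eta_0/2$ and $2\mu_Q\eta_0$, and the number of consecutive words $P$ is bounded. Each $P$ moves $\Psi$ by only $O(\zeta^{1/2}\eta_0)$. So each $Q$, together with the words $P$ that follow it, moves $\Psi$ in a fixed direction by an amount $\asymp\eta_0$.

Since $\Psi-\psi=O(\eta_0)$, the assertion holds in both cases.

*Visiting coordinate $y\in\{1,z\}$.* Let $K$ be a large constant depending only on $H$. Turn until, at the end of a word,

$$K\eta_0\le\psi-\psi_y\le2K\eta_0\pmod{2\pi}.$$

A word moves $\psi$ by $O(\eta_0)$, so this interval cannot be skipped. By (10), $\rho_y\asymp K\eta_0$ and $|\rho|=O(|\rho_y|/K)$, with constants independent of $K$.

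Now apply $R_y$. Its first step has $t=\eta/D_{00}\asymp\eta_0$ and preserves these two estimates. By (b) and the comparison in Part 4, the remaining steps have $t\asymp\rho_y$ and end with $\eta\asymp\rho_y$, where $\rho_y$ is the value before the round. For large $K$ the visit is therefore admissible. By (11), it ends in an aligned state with

$$\eta_0\le|\eta|\le C_1\eta_0,\qquad\psi-\psi_y=O(\eta_0), \tag{14}$$

where the constants now include $K$. When $y=1$, we also have $|\rho_1|\le\zeta^{1/2}|\eta|$.

*Contracting.* After a visit to coordinate 1, we may repeat $R_1$ as often as we wish. By (a) and (11), each repetition has all $t\asymp\eta$ and multiplies $\eta$ by $\lambda+O(\zeta^{1/2})$. It preserves alignment and the bound $|\rho_1|\le\zeta^{1/2}|\eta|$. The changes in $\psi$ have a geometric sum $O(\eta_0)$, so the requirement $|\psi-\psi_1|\le\zeta$ continues to hold.

**6. The order.** Let $\delta_1\ge\delta_2\ge\cdots>0$ have a sufficiently small sum. Perform the opening rounds of Part 2 until $|\eta|\le\delta_1$. The state is then aligned, and $\chi$ and $\psi$ are $O(\delta_1)$. Visit coordinate $z$ and then coordinate 1. This is the first sweep.

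For $j\ge2$, the $j$th sweep contracts, if necessary, until $|\eta|\le\delta_j$, and then visits $z$ and 1. It uses every coordinate because it contains $R_z$ and $R_1$.

By (14) and the monotonicity of the $\delta_j$, the visits of sweep $j$ begin with

$$|\lambda|\delta_j/2\le|\eta|\le\delta_j .$$

They take $O(1/\delta_j)$ steps of size $O(\delta_j)$. They also take at least a constant times $1/\delta_j$ steps, since $\psi$ must pass from near $\psi_1$ to near $\psi_z$. The opening rounds or the contraction before them take $O(\log(1/\delta_j))$ steps. Thus the length of sweep $j$ lies between $c_2/\delta_j$ and $C_2/\delta_j$, for positive constants $c_2,C_2$.

The squared step sizes sum to $O(\delta_j)$ over these two visits, and to $O(\delta_j^2)$ over the contraction that follows. By (9), as long as the construction proceeds,

$$\chi=O\Bigl(\sum_j\delta_j\Bigr),\qquad|\eta|=O(\delta_1).$$

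If $\sum\delta_j$ is small enough, induction over the steps shows that the assumptions of Part 4 never fail.

The same estimates and Part 2 bound $\sum t^2$ by a constant $C_3$ depending only on $H$. By (5),

$$\|e_k\|\ge \exp(-C_3/2)\,|\langle x^*,g_0\rangle|\qquad\text{for all }k.$$

Take the right side as $L(h)$ for the vectors $h$ allowed in Part 2, and put $L(h)=0$ otherwise. Choosing $\delta_j=C_2/T_j$ and a sufficiently small $c$ proves (i).

**7. Larger dimensions.** Let $H=\operatorname{diag}(H_1,H_2)$, where $H_1$ has dimension $m+1$ and traps GCD($m-1$) by (i). Let $H_2$, of dimension $n-m-1\ge2$, have unit diagonal and all other entries $-\epsilon$, with $\epsilon>0$ small.

Take the order for $H_1$ belonging to the sequence $T_j/2$. After each of its rounds, which have $m$ steps, insert one coordinate of the second block, using those coordinates cyclically.

By induction, every $p_k$ lies in the block of $d_k$. At a step in the first block, the saved directions from that block are its last $m-1$ steps, or all its steps if there are fewer. At a step in the second block, no saved direction comes from that block. So the first block runs GCD($m-1$), and the second runs the cyclic Gauss–Seidel method.

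In the second block, each $d_k^T\bar r_{k-1}$ is a linear functional of $h$. It is positive when $h$ is positive, because relaxing a coordinate with positive residual strictly increases all the other residuals of that block. Hence all these functionals are nonzero for almost every $h$.

The insertions at most double the length of a sweep. For small $c$, every sweep is long enough to contain all coordinates of the second block. The error in the first block supplies the lower bound, and (ii) follows. •

When the order is infinite, the iterates have no limit at all. By (1), a limiting error would be orthogonal to every coordinate vector, and hence zero.

The matrices in part (i) are otherwise easy for the algorithm. For the same vectors $h$, the order $z,1,\dots,m,0,z$ solves the system in $n+1$ steps. Its last pivot is $\langle v_z,g_1\rangle=0$, so its last step is parallel to the error.

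### Sweep Lengths and the Angle Condition

Suppose the $j$th sweep has length at most $T_j$. By Theorem 1(i), the condition

$$\sum_j1/T_j=\infty$$

guarantees convergence for every $m$. For the matrices of Theorem 2 and nondecreasing $T_j$, it cannot be weakened. If the sum is finite, apply the theorem to $\max(T_j,T)$ with $T$ large. The resulting order fails for almost every $h$, and all but finitely many of its sweeps obey the bound $T_j$.

There is a corresponding gap in speed when all sweeps have length at most $T$. Fix a trapping matrix, a vector $h$ with $L(h)>0$, and a positive tolerance below $L(h)$. By Theorem 1, the tolerance is reached in $O(T)$ steps with at most one saved direction, and in $O(T^2)$ steps with $m$ saved directions. The second bound is sharp as $T\to\infty$. Theorem 2 gives $\lfloor cT\rfloor$ sweeps, each of length at least $cT$, during which the tolerance is not reached.

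Now let

$$\gamma_k=\frac{|d_k^T\bar r_{k-1}|}{\|d_k\|_2\,\|\bar r_{k-1}\|_2}.$$

The proof of Theorem 3 of Dennis and Turner gives $\|e_k\|^2\le(1-\gamma_k^2/\kappa)\|e_{k-1}\|^2$. Their angle condition can thus be relaxed to $\sum\gamma_k^2=\infty$, which holds if $\gamma_k\ge c'/\sqrt{k\log(k+1)}$ for some $c'>0$.

Requiring each coordinate to be used infinitely often allows little further relaxation. In the construction for Theorem 2(i), after the first round, $\gamma_k\asymp t$, and $|t|$ is at least a constant times $1/T_j$ throughout sweep $j$. Take $T_j=Cj\log^2(j+1)$ with $C$ large. Step $k$ of the order, if it lies in sweep $j$, has $k$ at least a constant times $j^2\log^2(j+1)$. We obtain a nonconvergent run with

$$\gamma_k\ge\frac{c'}{\sqrt k\,\log(k+1)}\qquad\text{for all }k,$$

where $c'>0$ depends on $H$ and $h$.

### Directions from the Arnoldi Basis

The examples can be placed in the setting that suggested the question. There $H=A^TA$, $h=A^Tb$, and the directions are the Arnoldi vectors of $A$ and $b$.

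Take $H$ from Theorem 2 and number the coordinates $1,\dots,n$. For almost every $h$, $L(h)>0$ and the last coordinate of $x^*$ is nonzero. We can then factor

$$H^{1/2}\,[x^*,v_1,\dots,v_{n-1}]=UR,$$

where $U^TU=I$ and $R$ is upper triangular with positive diagonal. Put $A=U^TH^{1/2}$ and $b=Ax^*$. Then

$$A^TA=H,\qquad A^Tb=h,\qquad [b,Av_1,\dots,Av_{n-1}]=R.$$

The last identity shows that Arnoldi's method produces exactly $v_1,\dots,v_n$. Moreover, $\|b-Ax_k\|_2=\|e_k\|$.

Thus, for the pairs $m,n$ in Theorem 2, there are systems $Ax=b$, with all singular values arbitrarily close to 1, on which GCD($m$) uses every Arnoldi vector infinitely often and reduces the residual at every step, yet the residual stays bounded away from zero. On the same systems, the untruncated algorithm of Dennis and Turner finishes within $n$ steps in every admissible order.

## REFERENCES

- AMEMIYA, I. and T. ANDO [1965]. Convergence of random products of contractions in Hilbert space, *Acta Sci. Math. (Szeged)*, vol. 26, pp. 239-244.
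- DENNIS, J.E., JR. and K. TURNER [1986]. Generalized conjugate directions, Technical Report 85-11 (revised), Mathematical Sciences Department, Rice University.
- GÜNTÜRK, C.S. and N.T. THAO [2019]. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, preprint.
- KNYAZEV, A.V. and I. LASHUK [2007]. Steepest descent and conjugate gradient methods with variable preconditioning, *SIAM J. Matrix Anal. Appl.*, vol. 29, pp. 1267-1280.
- KOPECKÁ, E. and A. PASZKIEWICZ [2017]. Strange products of projections, *Israel J. Math.*, vol. 219, pp. 271-286.
- LORENZ, D.A. and M. WINKLER [2023]. Minimal error momentum Bregman-Kaczmarz, arXiv:2307.15435.
- OSTROWSKI, A.M. [1954]. On the linear iteration procedures for symmetric matrices, *Rend. Mat. e Appl.*, vol. 14, pp. 140-163.
- PASZKIEWICZ, A. [2012]. The Amemiya-Ando conjecture falls, arXiv:1203.3354.
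- POWELL, M.J.D. [1973]. On search directions for minimization algorithms, *Math. Programming*, vol. 4, pp. 193-201.
- PRÁGER, M. [1960]. On a principle of convergence in Hilbert space (in Russian), *Czechoslovak Math. J.*, vol. 10, pp. 271-282.
- RIEGER, J. [2022]. Generalized Gearhart-Koshy acceleration for the Kaczmarz method, arXiv:2201.10118.
- SCHECHTER, S. [1959]. Relaxation methods for linear equations, *Comm. Pure Appl. Math.*, vol. 12, pp. 313-335.
- TSENG, P. and D.P. BERTSEKAS [1987]. Relaxation methods for problems with strictly convex separable costs and linear constraints, *Math. Programming*, vol. 38, pp. 303-321.
- ZENG, Y., D. HAN, Y. SU and J. XIE [2023]. On adaptive stochastic heavy ball momentum for solving linear systems, arXiv:2305.05482.
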